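# A Short Proof of the Optimal Learning Rates for Kernel Partial Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin and Zhou proved that kernel partial least squares (KPLS) and the kernel minimal residual (KMR) method attain optimal learning rates when the number of iterations is selected by cross-validation. We give a short proof of their theorem, with the same hypotheses and conclusions. The main step is a deterministic inequality: at one explicit iteration, both algorithms are close to the spectral cut-off estimator. It is obtained from a single eigenvector of the empirical operator compressed to the next Krylov subspace. The argument treats both algorithms and all regularity exponents $r\ge 1/2$ together. It needs neither a discrepancy principle nor the theory of orthogonal polynomials.

**Keywords** Learning theory · Kernel partial least squares · Kernel minimal residual · Ritz values · Cross validation

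**Mathematics Subject Classification** 68T05 · 62G08 · 65F10

## 1 Introduction

Partial least squares [20] and its kernel version [18] fit the data on a growing sequence of subspaces built from both the inputs and the outputs. The resulting estimators are nonlinear in the outputs, so the theory of linear spectral algorithms [1] does not apply to them directly.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(\cdot,x)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. For a sample $D=\{(x_i,y_i)\}_{i=1}^{|D|}\subset\mathcal X\times\mathbb R$, put

$$f_{K,D}=\frac1{|D|}\sum_i y_iK_{x_i},\qquad L_{K,D}f=\frac1{|D|}\sum_i f(x_i)K_{x_i}.$$

The Krylov subspaces are $\mathcal K_0=\{0\}$ and $\mathcal K_m=\operatorname{span}\{L_{K,D}^jf_{K,D}:0\le j<m\}$. The iterates of *kernel partial least squares* (KPLS) and of the *kernel minimal residual* (KMR) method are, respectively,

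$$f^{[0]}_{D,m}=\arg\min_{f\in\mathcal K_m}\sum_i(f(x_i)-y_i)^2,\qquad f^{[1]}_{D,m}=\arg\min_{f\in\mathcal K_m}\|L_{K,D}f-f_{K,D}\|_K. \tag{1}$$

Blanchard and Krämer established the universal consistency of KPLS [2] and nearly optimal rates for KMR [3,4]. Lin and Zhou [16] then obtained optimal rates for both algorithms, with $m$ chosen by cross-validation. The purpose of this paper is to simplify the proof of their theorem.

We analyze the subspace $\mathcal K_m$, which the two algorithms share, instead of their iterates. For a given $\lambda>0$ we find an $m$ such that the quadratic form of $L_{K,D}$ is at least $\lambda\|\cdot\|_K^2$ on $\mathcal K_m$, and such that $\mathcal K_m$ contains one good approximate solution of $L_{K,D}f=f_{K,D}$. Both minimizers in (1) are then close to that solution by the Cauchy–Schwarz inequality. What remains is the analysis of a linear estimator.

## 2 Main Results

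The setting is that of [16]. A sample $D$ of even size $N$ is drawn independently from a Borel probability measure $\rho$ on $\mathcal X\times\mathbb R$ under which $|y|\le M$ almost surely. We denote the marginal on $\mathcal X$ by $\rho_X$, the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$, and the regression function by $f_\rho(x)=E[y\mid x]$. Let $\pi_Mf=\max\{-M,\min\{f,M\}\}$. The sample is split into a training set $D_1$ and a validation set $D_2$, each of size $N/2$.

**Definition 1** For $v\in\{0,1\}$, the cross-validated number of iterations is

$$m^*=\arg\min_{0\le m\le 2N-1}\ \sum_{(x_i,y_i)\in D_2}\left(\pi_Mf^{[v]}_{D_1,m}(x_i)-y_i\right)^2. \tag{2}$$

Let $L_Kf=\int f(x)K_x\,d\rho_X$ be the integral operator on $L^2_{\rho_X}$. The *regularity condition* is

$$f_\rho=L_K^rh_\rho\quad\text{for some }h_\rho\in L^2_{\rho_X}, \tag{3}$$

and the *complexity condition* on the effective dimension is

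$$\mathcal N(\lambda):=\operatorname{Tr}\left((L_K+\lambda I)^{-1}L_K\right)\le C_0\lambda^{-s},\qquad\forall\lambda>0. \tag{4}$$

The following result is Theorem 1 of [16]. Its proof is completed in Section 5.

**Theorem 1** *Suppose that (3) holds with $r\ge1/2$ and (4) holds with $0<s\le1$. For $v\in\{0,1\}$ and $0<\delta<1$, with confidence at least $1-\delta$,*

$$\|\pi_Mf^{[v]}_{D_1,m^*}-f_\rho\|_\rho^2\le C\left(N^{-\frac{2r}{2r+s}}\log^6\frac{12}\delta+\frac{\log N}N\right), \tag{5}$$

*where $C$ depends only on $\|h_\rho\|_\rho,r,s,C_0,M,\kappa$. In addition,*

$$E\left[\|\pi_Mf^{[v]}_{D_1,m^*}-f_\rho\|_\rho^2\right]=\mathcal O\left(N^{-\frac{2r}{2r+s}}\right). \tag{6}$$

The analyses in [3,4,16] follow Nemirovskii [17] and Hanke [11]. The residual at step $m$ is written as $p_m(L_{K,D})f_{K,D}$ for a polynomial $p_m$, and $|p_m'(0)|$ plays the role of $1/\lambda$. The difficulty is that this number can jump far past $1/\lambda$ in one step. In [16] the jump is controlled by a discrepancy principle for KMR, an auxiliary third algorithm, and identities from [11] linking three families of orthogonal polynomials. A further argument passes from KMR to KPLS, and the cases $r\le3/2$ and $r>3/2$ are treated separately. Related rates, under residual-based stopping rules that depend on the confidence level, are given in [19] for KPLS and in [15] for KMR.

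Hucker and Reiß [13] avoid the jump by interpolating between consecutive conjugate gradient iterates, and they bound the residual polynomial by an exponential. Hucker, Reiß and Stark [14] stop the interpolated path when $|p'(0)|$ reaches a prescribed level and compare it with gradient flow. These works are the closest to ours in method. Interpolated iterates, however, are not among the candidates in (2).

Our observation is that the jump need not be controlled at all, because *the iterate just before it is already good*. This removes all the devices of [16] listed above. Besides the spectral theorem and basic properties of Mercer kernels, we quote only the Cayley–Hamilton theorem, Cauchy's interlacing theorem, and Bernstein's inequality in Hilbert spaces.

## 3 Stepping Stone from Spectral Cut-off to KPLS and KMR

This section is deterministic. Fix $\lambda>0$ and any sample $D$ of size $n$, and abbreviate

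$$T=L_{K,D},\qquad g=f_{K,D},\qquad\|f\|_\lambda=\|(T+\lambda I)^{1/2}f\|_K.$$

The operator $T$ is positive and has rank at most $n$. Every function in its kernel vanishes at all the $x_i$ and is therefore orthogonal to $g$. Hence all the spaces $\mathcal K_m$ lie in the range of $T$, where $T$ is positive definite, and the minimizers in (1) are unique. Let $d\le n$ be the dimension of $\bigcup_m\mathcal K_m$. Then $\dim\mathcal K_m=m$ for $m\le d$, and $T\mathcal K_d\subset\mathcal K_d$.

Let $P_m$ be the orthogonal projection onto $\mathcal K_m$, and let $T_m=P_mT|_{\mathcal K_m}$. The eigenvalues of $T_m$, called Ritz values, are positive. With the trace read as $0$ for $m=0$, define

$$\hat m=\max\left\{0\le m\le d:\ \operatorname{Tr}(T_m^{-1})\le1/\lambda\right\}. \tag{7}$$

(This trace equals $|p_m'(0)|$ for KPLS, although we do not use that fact.) Every eigenvalue of $T_{\hat m}$ is at least $\lambda$, so

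$$\langle h,Th\rangle_K\ge\lambda\|h\|_K^2,\qquad\forall h\in\mathcal K_{\hat m}. \tag{8}$$

The *spectral cut-off*, or kernel principal component, estimator [1,8] is $f_{D,\lambda}=\varphi_\lambda(T)g$, where $\varphi_\lambda(t)=1/t$ for $t>\lambda$ and $\varphi_\lambda(t)=0$ otherwise. We write $F=\mathbf 1_{[0,\lambda]}(T)$ for the projection onto the components that it discards.

**Theorem 2** *For every sample $D$, every $\lambda>0$ and $v\in\{0,1\}$,*

$$\|f^{[v]}_{D,\hat m}-f_{D,\lambda}\|_\lambda\le8\lambda^{-1/2}\|e^{-T/(3\lambda)}g\|_K. \tag{9}$$

We prove Theorem 2 after the following lemma, which supplies the approximate solution mentioned in the introduction. Deleting the smallest zero of a residual polynomial is an idea of Nemirovskii [17], and the exponential majorant is in the spirit of [13]. Here the zero is deleted at step $\hat m+1$, and the result serves as a trial polynomial at step $\hat m$. We are not aware of an earlier statement of the resulting bound.

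**Lemma 1** *There is a polynomial $q$ such that $q(T)g\in\mathcal K_{\hat m}$, $0\le q\le1/\lambda$ on $[0,\lambda]$, and*

$$\|g-Tq(T)g\|_K\le\sqrt3\,\|e^{-T/(3\lambda)}g\|_K. \tag{10}$$

*Proof* Write $m=\hat m$. If $m<d$, let $\theta_0\le\theta_1\le\dots\le\theta_m$ be the eigenvalues of $T_{m+1}$. The operator $T_m$ is a compression of $T_{m+1}$ to a hyperplane. By Cauchy's interlacing theorem [12, Section 4.3], its $j$-th smallest eigenvalue is at most $\theta_j$ for $1\le j\le m$. Thus (7) gives

$$\sum_{j=1}^m\frac1{\theta_j}\le\frac1\lambda<\sum_{j=0}^m\frac1{\theta_j}. \tag{11}$$

If $m=d$, let $\theta_1,\dots,\theta_m$ be the eigenvalues of $T_d$. The first inequality in (11) still holds. In both cases define $p$, $q$ and $w$ by

$$p(t)=\prod_{j=1}^m\Big(1-\frac t{\theta_j}\Big)=1-tq(t),\qquad w=p(T)g=g-Tq(T)g.$$

Then $q(T)g\in\mathcal K_m$. For $0\le t\le\lambda$ each factor of $p(t)$ lies in $[0,1]$, so

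$$1\ge p(t)\ge1-\sum_{j=1}^m\frac t{\theta_j}\ge1-\frac t\lambda.$$

This is the required bound on $q$.

If $m=d$, then $w=p(T_d)g=0$ by the Cayley–Hamilton theorem, and (10) holds. Let $m<d$. Since $T^jg=T_{m+1}^jg$ for $j\le m$, we have $w=p(T_{m+1})g\in\mathcal K_{m+1}$. The Cayley–Hamilton theorem now gives $T_{m+1}w=\theta_0w$. Hence $\langle w,Tw\rangle_K=\theta_0\|w\|_K^2$, and

$$\|w\|_K^2=3\|w\|_K^2-\frac2{\theta_0}\langle w,Tw\rangle_K=3\Big\langle g,\Big(I-\frac{2T}{3\theta_0}\Big)p(T)^2g\Big\rangle_K.$$

By the second inequality in (11), it therefore suffices to show that

$$\Big(1-\frac{2t}{3\theta_0}\Big)\prod_{j=1}^m\Big(1-\frac t{\theta_j}\Big)^2\le\prod_{j=0}^me^{-2t/(3\theta_j)},\qquad\forall t\ge0. \tag{12}$$

For $t>3\theta_0/2$ the left side is nonpositive. For $t\le3\theta_0/2$ all the ratios $t/\theta_j$ lie in $[0,3/2]$, and (12) holds factor by factor. Indeed, on that interval $0\le1-2x/3\le e^{-2x/3}$ and $(1-x)^2\le e^{-2x/3}$. The last inequality follows from $(1-x)^2\le e^{-2x}$ on $[0,1]$ and from $(1-x)^2\le1/4<e^{-1}$ on $[1,3/2]$. □

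*Proof of Theorem 2.* Take $q$ from Lemma 1 and set

$$u=q(T)g,\qquad w=g-Tu,\qquad h=f^{[v]}_{D,\hat m}-u\in\mathcal K_{\hat m}.$$

The normal equations of (1) say that the residual $g-Tf^{[v]}_{D,\hat m}=w-Th$ is orthogonal to $T^v\mathcal K_{\hat m}$. For $v=0$ this gives $\langle h,Th\rangle_K=\langle h,w\rangle_K$. For $v=1$ it gives $\|Th\|_K\le\|w\|_K$. In either case $\langle h,Th\rangle_K\le\|h\|_K\|w\|_K$. As in the usual stability estimate for projection methods (cf. [9]), we deduce from (8) that

$$\|h\|_\lambda^2\le2\langle h,Th\rangle_K\le2\lambda^{-1/2}\|h\|_\lambda\|w\|_K,$$

that is, $\|h\|_\lambda\le2\lambda^{-1/2}\|w\|_K$.

Separating the eigenvalues $t\le\lambda$ of $T$ from those with $t>\lambda$ gives

$$u-f_{D,\lambda}=q(T)Fg-\varphi_\lambda(T)w.$$

Both $\sqrt{t+\lambda}\,q(t)$ on $[0,\lambda]$ and $\sqrt{t+\lambda}\,\varphi_\lambda(t)$ on $[0,\infty)$ lie between $0$ and $\sqrt{2/\lambda}$. Therefore

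$$\|f^{[v]}_{D,\hat m}-f_{D,\lambda}\|_\lambda\le\lambda^{-1/2}\left((2+\sqrt2)\|w\|_K+\sqrt2\,\|Fg\|_K\right).$$

Now use (10), the bound $\|Fg\|_K\le e^{1/3}\|e^{-T/(3\lambda)}g\|_K$, and $(2+\sqrt2)\sqrt3+\sqrt2\,e^{1/3}<8$. □

## 4 Learning Rates with an A Priori Parameter

We keep the notation of Section 3, with $D$ now consisting of $n$ independent draws from $\rho$.

**Theorem 3** *Under the hypotheses of Theorem 1, define $\hat m$ by (7) with $\lambda=n^{-1/(2r+s)}$. For $v\in\{0,1\}$ and $0<\delta<1$, with confidence at least $1-\delta$,*

$$\|f^{[v]}_{D,\hat m}-f_\rho\|_\rho\le\hat C\,n^{-\frac r{2r+s}}\log^3\frac4\delta,$$

*where $\hat C$ depends only on $\|h_\rho\|_\rho,r,C_0,M,\kappa$.*

Throughout this section $\lambda=n^{-1/(2r+s)}\le1$ and $\ell=\log(4/\delta)\ge1$. The symbol $\lesssim$ hides constants depending only on $\|h_\rho\|_\rho,r,C_0,M,\kappa$.

We recall some basic facts about Mercer kernels [7, Chapter 4]. The restriction of $L_K$ to $\mathcal H_K$ is $L=E[K_x\otimes K_x]$. It has the same nonzero eigenvalues as $L_K$, and it satisfies $\|L\|\le\kappa^2$ and $\|f\|_\rho=\|L^{1/2}f\|_K$. Also, $L_K^{1/2}$ maps $L^2_{\rho_X}$ into $\mathcal H_K$ with norm at most $1$. By (3) we may thus regard $f_\rho$ as an element of $\mathcal H_K$ of the form

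$$f_\rho=L^{r-1/2}f_0,\qquad\|f_0\|_K\le\|h_\rho\|_\rho. \tag{13}$$

Put $\xi=g-Tf_\rho$. The proof of Theorem 3 uses two lemmas. The first is the standard concentration estimate of [5].

**Lemma 2** *With confidence at least $1-\delta$,*

$$\|(L+\lambda I)^{-1/2}\xi\|_K\lesssim\lambda^r\ell\quad\text{and}\quad\|(L+\lambda I)^{-1/2}(T-L)\|\lesssim\lambda^r\ell. \tag{14}$$

*Proof* We use Bernstein's inequality in the following form [5, Proposition 2]. Let $\zeta_1,\dots,\zeta_n$ be independent copies of a random element $\zeta$ of a separable Hilbert space, with $\|\zeta\|\le B$ almost surely and $E\|\zeta\|^2\le\sigma^2$. Then, with confidence at least $1-\delta/2$,

$$\Big\|\frac1n\sum_i\zeta_i-E\zeta\Big\|\le\Big(\frac{4B}n+\frac{2\sigma}{\sqrt n}\Big)\ell.$$

The vector $\psi_x=(L+\lambda I)^{-1/2}K_x$ satisfies $\|\psi_x\|_K\le\kappa/\sqrt\lambda$ and $E\|\psi_x\|_K^2=\mathcal N(\lambda)$. Apply the inequality to the centered vector $(y-f_\rho(x))\psi_x$, whose norm is at most $2M\|\psi_x\|_K$. Apply it also to the operator $\psi_x\otimes K_x:f\mapsto f(x)\psi_x$, whose Hilbert–Schmidt norm is at most $\kappa\|\psi_x\|_K$. With confidence at least $1-\delta$, both norms in (14) are then at most

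$$\max\{2M,\kappa\}\Big(\frac{4\kappa}{n\sqrt\lambda}+2\sqrt{\frac{\mathcal N(\lambda)}n}\Big)\ell.$$

Since $1/n=\lambda^{2r+s}$ and $r\ge1/2$, condition (4) bounds the bracket by $(4\kappa+2\sqrt{C_0})\lambda^r$. □

The second lemma passes from $L$ to $T$. A bound like its first assertion is obtained in [10,16] from a second order decomposition of inverse operators; a quadratic inequality is enough here. The second assertion bounds the bias of iterated Tikhonov regularization. Only integer powers of resolvents are compared, so no case distinction in $r$ arises.

**Lemma 3** *Let $k=\lceil r\rceil$ and $R_T=\lambda(T+\lambda I)^{-1}$. If (14) holds, then*

$$\|(L+\lambda I)^{1/2}(T+\lambda I)^{-1/2}\|\lesssim\ell\quad\text{and}\quad\|R_T^kf_\rho\|_K\lesssim\lambda^{r-1/2}\ell. \tag{15}$$

*Proof* Put $\gamma=\lambda^{-1/2}\|(L+\lambda I)^{-1/2}(T-L)\|$, so that $\gamma\lesssim\lambda^{r-1/2}\ell\le\ell$. For $f\in\mathcal H_K$, let $a=\|(L+\lambda I)^{1/2}f\|_K$ and $b=\|f\|_\lambda$. Since $\sqrt\lambda\,\|f\|_K\le b$,

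$$a^2=b^2+\langle f,(L-T)f\rangle_K\le b^2+\gamma ab.$$

Hence $a\le(1+\gamma)b$, which proves the first assertion.

Let $R_L=\lambda(L+\lambda I)^{-1}$. The identity $R_T-R_L=R_T(L-T)(L+\lambda I)^{-1}$ shows that $\|R_T-R_L\|\le\gamma$. Both operators are contractions, so $\|R_T^k-R_L^k\|\le k\gamma$ by telescoping. Moreover, $(1+t/\lambda)^{-k}t^{r-1/2}\le\lambda^{r-1/2}$ for $t\ge0$. By (13),

$$\|R_T^kf_\rho\|_K\le\|R_L^kf_\rho\|_K+k\gamma\|f_\rho\|_K\le\left(\lambda^{r-1/2}+k\gamma\kappa^{2r-1}\right)\|h_\rho\|_\rho.$$

This proves the second assertion. □

*Proof of Theorem 3.* We work on the event (14). Substituting $g=\xi+Tf_\rho$ gives

$$f_{D,\lambda}-f_\rho=\varphi_\lambda(T)\xi-Ff_\rho,\qquad e^{-T/(3\lambda)}g=e^{-T/(3\lambda)}\xi+Te^{-T/(3\lambda)}f_\rho.$$

The function $(1+x)^{k+1}e^{-x/3}$ is bounded on $[0,\infty)$. Taking $x=t/\lambda$, we have for all $t\ge0$

$$\sqrt{t+\lambda}\,\varphi_\lambda(t)+\lambda^{-1/2}e^{-t/(3\lambda)}\lesssim(t+\lambda)^{-1/2},$$

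$$\sqrt{t+\lambda}\,\mathbf 1_{[0,\lambda]}(t)+\lambda^{-1/2}te^{-t/(3\lambda)}\lesssim\sqrt\lambda\,(1+t/\lambda)^{-k}.$$

Apply the first bound to the terms in $\xi$ and the second to the terms in $f_\rho$. Together with Theorem 2, this yields

$$\begin{aligned}\|f^{[v]}_{D,\hat m}-f_\rho\|_\lambda&\le\|f_{D,\lambda}-f_\rho\|_\lambda+8\lambda^{-1/2}\|e^{-T/(3\lambda)}g\|_K\\&\lesssim\|(T+\lambda I)^{-1/2}\xi\|_K+\sqrt\lambda\,\|R_T^kf_\rho\|_K.\end{aligned}$$

The operator $(T+\lambda I)^{-1/2}(L+\lambda I)^{1/2}$ is the adjoint of the one in (15). So (14) and (15) bound the last line by a constant times $\lambda^r\ell^2$. Finally, (15) gives $\|f\|_\rho\le\|(L+\lambda I)^{1/2}f\|_K\lesssim\ell\|f\|_\lambda$ for every $f\in\mathcal H_K$. Hence $\|f^{[v]}_{D,\hat m}-f_\rho\|_\rho\lesssim\lambda^r\ell^3$. □

## 5 Proving the Main Results

As in [6,16], the last step is the usual oracle inequality for a validation set. We include its proof.

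**Lemma 4** *Let $f_1,\dots,f_J:\mathcal X\to[-M,M]$ be fixed measurable functions. Let $j^*$ minimize $\sum_i(f_j(x_i)-y_i)^2$, where the sum runs over $n$ independent draws from $\rho$. With confidence at least $1-\delta$,*

$$\|f_{j^*}-f_\rho\|_\rho^2\le3\min_j\|f_j-f_\rho\|_\rho^2+\frac{128M^2}n\log\frac{2J}\delta.$$

*Proof* Let $Z_j=(f_j(x)-y)^2-(f_\rho(x)-y)^2$, and let $\bar Z_j$ be its sample mean. Then $\mu_j:=EZ_j=\|f_j-f_\rho\|_\rho^2$, $|Z_j|\le4M^2$ and $EZ_j^2\le16M^2\mu_j$. Take $a=1/(32M^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$Ee^{\pm aZ_j}\le\exp(\pm a\mu_j+a\mu_j/2).$$

By independence and Markov's inequality, the event $|\bar Z_j-\mu_j|>\mu_j/2+\varepsilon$ has probability at most $2e^{-na\varepsilon}$. Choose $\varepsilon=(na)^{-1}\log(2J/\delta)$. With confidence at least $1-\delta$ none of these $J$ events occurs, and then for every $j$,

$$\tfrac12\mu_{j^*}-\varepsilon\le\bar Z_{j^*}\le\bar Z_j\le\tfrac32\mu_j+\varepsilon.$$

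Thus $\mu_{j^*}\le3\mu_j+4\varepsilon$. □

*Proof of Theorem 1.* There are two steps.

*Step 1. The confidence bound.* Apply Theorem 3 to $D_1$, with $n=N/2$ and with $\delta/2$ in place of $\delta$. The index $\hat m$ is a candidate in (2), because $\hat m\le d\le N/2$. Since $|f_\rho|\le M$, applying $\pi_M$ does not increase the distance to $f_\rho$.

Conditionally on $D_1$, apply Lemma 4 to the sample $D_2$ and the $J=2N$ functions $\pi_Mf^{[v]}_{D_1,m}$, again with $\delta/2$. With confidence at least $1-\delta$ both conclusions hold, and

$$\|\pi_Mf^{[v]}_{D_1,m^*}-f_\rho\|_\rho^2\le6\hat C^2N^{-\frac{2r}{2r+s}}\log^6\frac8\delta+\frac{256M^2}N\log\frac{8N}\delta.$$

This implies (5) with $C=6\hat C^2+256M^2$.

*Step 2. The bound in expectation.* Let $\alpha=s/(2r+s)>0$. From $\log N\le N^\alpha/\alpha$ we get $N^{-1}\log N\le\alpha^{-1}N^{-2r/(2r+s)}$. Define

$$W=\frac{N^{2r/(2r+s)}}{C(1+1/\alpha)}\,\|\pi_Mf^{[v]}_{D_1,m^*}-f_\rho\|_\rho^2.$$

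By (5), $\operatorname{Prob}[W>t]\le12\exp(-t^{1/6})$ for all $t>0$, the bound being trivial when its right side is at least $1$. Integrating over $t$ gives $EW\le12\cdot6!$, which is (6). □
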